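# GAUSSIAN CHARACTERIZATION OF UNIFORM EXPONENTIAL BOUNDS FOR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Consider a countable, uniformly bounded class of functions whose uniform $L_2$ entropy is $O(\varepsilon^{-p})$ for some $p<4/3$, for instance a countable Vapnik–Červonenkis class. The best tail bound for the supremum of the empirical process that is valid for all laws $P$ and all sample sizes is shown to equal, up to a constant factor, the largest tail of the corresponding $P$-Brownian bridges. If the functions take values in $[0,1]$ and attain 0 and 1 at common points, the two bounds are asymptotically equal. Both statements fail for every $p>4/3$. A Cramér type theorem for $p<2$ and the sharp asymptotic form of the Dvoretzky–Kiefer–Wolfowitz inequality in the plane are derived as well.

*Key words and phrases.* Empirical processes, exponential inequalities, uniform Donsker classes, moderate deviations, Wills functional.

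## 1. Introduction, notation, definitions.

Write $\mathscr P(S)$ for the laws on a measurable space $(S,\mathscr S)$ and $\mathscr P_f(S)$ for those with finite support. Let $\mathscr F$ be a countable class of measurable functions on $S$. Let $\nu_n^P=n^{1/2}(P_n-P)$ be the empirical process of an i.i.d. sample $X_1,\dots,X_n$ from $P$, let $G_P$ be the $P$-Brownian bridge, and let $\|\cdot\|_{\mathscr F}$ be the sup norm over $\mathscr F$. We compare

$$T_{\mathscr F}(t)=\sup_{n\ge1}\sup_{P\in\mathscr P(S)}\Pr\{\|\nu_n^P\|_{\mathscr F}>t\},\qquad \Gamma_{\mathscr F}(t)=\sup_{Q\in\mathscr P_f(S)}\Pr\{\|G_Q\|_{\mathscr F}>t\}.\tag{1.1}$$

The first function is the best exponential bound for $\mathscr F$ that holds uniformly in $n$ and $P$. The second involves only finite dimensional Gaussian measures. The central limit theorem gives $\Gamma_{\mathscr F}\le T_{\mathscr F}$.

For half-lines, $T_{\mathscr F}(t)\le Ce^{-2t^2}$ (Dvoretzky, Kiefer and Wolfowitz [11]), and the Gaussian constant $C=2$ is admissible (Massart [17]). Bounds of order $e^{-(2-\varepsilon)t^2}$ were obtained by Kiefer [13] for quadrants of $\mathbb R^d$ and by Alexander [2] for Vapnik–Červonenkis (VC) classes. Massart [16] gave bounds with a power of $t$ in front of $e^{-2t^2}$. Adler and Brown [1] found the correct power for the Gaussian limits in the case of quadrants. Talagrand [21] proved $T_{\mathscr F}(t)\le Ct^{2v-1}e^{-2t^2}$, $t\ge1$, for classes of sets with uniform $L_1$ covering numbers $O(\varepsilon^{-v})$. These general estimates depend on the class only through an entropy bound, and so they do not determine $T_{\mathscr F}$ for a given $\mathscr F$.

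Giné and Zinn [12] proved that the central limit theorem holds uniformly in $P$ exactly when the processes $G_Q$, $Q\in\mathscr P_f(S)$, are uniformly regular. They also bounded $T_{\mathscr F}$ by Gaussian quantities ([12], Corollary 2.11), and noted that their randomization loses a factor in the exponent. This raises the question whether $T_{\mathscr F}$ itself is a Gaussian quantity.

Our main result, Theorem 2.6, answers it as follows. If $\mathscr F$ is uniformly bounded and has uniform entropy $O(\varepsilon^{-p})$ with $p<4/3$, then

$$\Gamma_{\mathscr F}(t)\le T_{\mathscr F}(t)\le C\,\Gamma_{\mathscr F}(t)\qquad\text{for all }t\ge0.\tag{1.2}$$

If, moreover, $\mathscr F$ is anchored (Definition 1.2), then $T_{\mathscr F}(t)/\Gamma_{\mathscr F}(t)\to1$ as $t\to\infty$. Thus Massart's theorem has an asymptotic counterpart for every anchored VC class. The entropy hypothesis also covers large classes, such as Hölder balls of order $s>3d/4$ on $[0,1]^d$.

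The exponent $4/3$ is a true threshold. For each $p\in(4/3,2)$, Section 3 gives an anchored uniform Donsker class of entropy $O(\varepsilon^{-p})$ for which $T_{\mathscr F}/\Gamma_{\mathscr F}$ is not bounded by any power of $t$. There we also show that $T_{\mathscr F}(t)\sim8t^2e^{-2t^2}$ for the quadrants of the plane. We do not settle the case $p=4/3$, nor whether the ratio tends to 1 without anchoring.

The proof must handle sample sizes of order $t^4$, for which the tail of $\nu_n^P$ need not be close to that of $G_P$. We dominate it instead by tails of $G_Q$ for perturbations $Q$ of $P$. The same method shows that one can take $Q=P$ when $p<3/2$, the largest variance is bounded below, $t\to\infty$ and $t=o(n^{1/6})$ (Theorem 2.7). Earlier Cramér type theorems of this kind concern smooth norms (Bentkus [4]), finite maxima (Kuchibhotla, Mukherjee and Banerjee [14]), or fields with a regular local structure (Chan and Lai [7]). For real Rademacher sums, asymptotic extremality of the Gaussian tail was proved by Pinelis [19].

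Several of our tools have a history. The functional $W$ below is a weighted Wills functional (Vitale [23]). Its monotonicity and its entropy bound are due, without weights, to Mourtada [18]. Gaussian interpolation of a smoothed maximum is used as in Chatterjee [8]. Stability of the derivatives of such a maximum is central to the Gaussian approximations in [9] and [10]. Exponential weights arranged along a chain of nets appear in Cesa-Bianchi and Lugosi [6]. Raič [20] combined Stein's method with an exponential change of measure.

We write $\sigma_P^2(f)=\operatorname{Var}_Pf$, $e_P^2(f,g)=P(f-g)^2$ and $\rho_P(f,g)=\sigma_P(f-g)$. For $P\in\mathscr P_f(S)$ we set $Z_P=\sum_xP\{x\}^{1/2}g_x\delta_x$, with $g_x$ i.i.d. $N(0,1)$. Let $N(\varepsilon,\mathscr F,d)$ be the least number of sets of $d$-diameter at most $\varepsilon$ that cover $\mathscr F$.

**1.1. DEFINITION.** Let $A\ge1$ and $1<p<2$. We write $\mathscr F\in E(A,p)$ if $0\le f\le1$ for all $f\in\mathscr F$ and
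$$\log N(\varepsilon,\mathscr F,e_Q)\le A\varepsilon^{-p},\qquad 0<\varepsilon\le1,\quad Q\in\mathscr P_f(S).$$
Such a class is *normalized* if $\sup_{f\in\mathscr F}(\sup f-\inf f)=1$.

Every uniformly bounded class of uniform entropy $O(\varepsilon^{-p})$ that contains a nonconstant function is reduced to this form by subtracting constants and rescaling. VC classes of sets belong to $E(A,p)$ for every $p$ and a suitable $A$. For finite $\mathscr F$, the entropy bound extends to all laws by the law of large numbers. Our results apply equally to an uncountable class whose members are pointwise limits of sequences from one countable subclass.

**1.2. DEFINITION.** A class of $[0,1]$-valued functions is *anchored* if, for each finite subclass, there are points $s_0,s_1\in S$ at which all its members equal 0 and 1, respectively.

Quadrants are anchored, and any class of $[0,1]$-valued functions becomes anchored when two points are adjoined to $S$.

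Replacing $\|\cdot\|_{\mathscr F}$ in (1.1) by the supremum without absolute values defines $T^+_{\mathscr F}$ and $\Gamma^+_{\mathscr F}$. The two-sided quantities for $\mathscr F$ are the one-sided ones for $\mathscr F\cup(1-\mathscr F)$. Throughout,
$$\gamma=\frac{2p}{2+p},\qquad \beta=\frac{1+\gamma}2,\qquad\text{so that}\quad \tfrac23<\gamma<\beta<1 .$$
Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $A$ and $p$.

We use freely the Sudakov–Fernique inequality, Gaussian concentration, the Gaussian logarithmic Sobolev inequality, subadditivity of entropy and the bounded differences inequality ([5], [22]). We also use the standard entropy bounds [22]: if $\mathscr F\in E(A,p)$ and $\xi$ is a centered Gaussian process with $\|\xi_f-\xi_g\|_2\le e_P(f,g)$, then

$$E\sup_{e_P(f,g)\le a}|\xi_f-\xi_g|\le Ca^{1-p/2},\qquad E\|\nu_n^P\|_{\mathscr F}\le C.\tag{1.3}$$

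## 2. Results and proofs.

After two Gaussian lemmas, we compare Laplace transforms (Proposition 2.3) and pass from Laplace transforms to tails (Proposition 2.4). The theorems then follow.

For $\mathscr F$ finite, $\xi$ a centered Gaussian vector indexed by $\mathscr F$, and weights $w\in\mathbb R^{\mathscr F}$, put
$$W(\xi,w)=E\max_f\exp\big(w_f+\xi_f-\tfrac12E\xi_f^2\big).$$

**2.1. LEMMA.** *Let $\mathscr F\in E(A,p)$ be finite and let $\lambda\ge1$.*

(a) *If $\varepsilon\ge0$ and $E(\xi_f-\xi_g)^2\le E(\zeta_f-\zeta_g)^2+\varepsilon$ for all $f,g$, then for all $q\ge1$,*
$$\log W(\xi,w)\le\log W(\zeta,w)+q\varepsilon+q^{-1}\log\#\mathscr F .$$
*In particular, $W(\xi,w)\le W(\zeta,w)$ if $\varepsilon=0$.*

(b) $\log W(\lambda G_P,0)\le C\lambda^\gamma$.

(c) $|\log W(r\lambda G_P,w)-\log W(\lambda G_P,w)|\le C|r-1|\lambda^\gamma$ *for* $\frac12\le r\le2$.

(d) *Partition $\mathscr F$ into sets of $e_P$-diameter at most $a$, and keep from each set one function of largest weight. This lowers $\log W(\lambda G_P,w)$ by at most $C(\lambda a^{1-p/2}+\lambda^2a)$.*

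PROOF. (a) Take $\xi$ and $\zeta$ independent. Put $\xi^s=(1-s)^{1/2}\xi+s^{1/2}\zeta$, $L_f=\exp(w_f+\xi^s_f-\frac12E(\xi^s_f)^2)$ and $\mu_f=L_f^q/\|L\|_q^q$. Integration by parts gives
$$\frac d{ds}E\|L\|_q=\frac{q-1}4E\Big[\|L\|_q\sum_{f,g}\mu_f\mu_g\big(E(\zeta_f-\zeta_g)^2-E(\xi_f-\xi_g)^2\big)\Big]\ge-q\varepsilon E\|L\|_q .$$
Now use $\|L\|_\infty\le\|L\|_q\le(\#\mathscr F)^{1/q}\|L\|_\infty$.

(b) Split $\mathscr F$ into at most $\exp(Aa^{-p})$ sets of diameter at most $a$. On a set containing $f_0$ we may, by (a), replace $G_P(f)$ by $G_P(f-f_0)$. By (1.3) and concentration, this set contributes at most $\exp(C\lambda a^{1-p/2}+\lambda^2a^2/2)$. Take $a=\lambda^{-2/(2+p)}$.

(c) Let $V_s=\max_f(w_f+sG_P(f)-s^2\sigma_P^2(f)/2)$, attained at $f^*$. Let $k(s)=\log Ee^{V_s}$, and let $\tilde E$ be expectation under the density $e^{V_s-k(s)}$. Then $k'(s)=\tilde E[G_P(f^*)-s\sigma_P^2(f^*)]$, and $k'\ge0$ by (a). The logarithmic Sobolev inequality bounds the relative entropy of this density:

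$$\tilde EV_s-k(s)\le\tfrac12s^2\tilde E\sigma_P^2(f^*).\tag{2.1}$$

By (2.1) and Jensen's inequality,
$$sk'(s)\le k(s)-\tilde Ew_{f^*}\le\log Ee^{V_s-w_{f^*}}\le\log W(sG_P,0).$$
Integrate, using (a) and (b).

(d) Take $s=\lambda$ above. Let $\pi f$ be the function kept from the set containing $f$, and let $D=\max_fG_P(f-\pi f)$. By Jensen's inequality the loss is at most $\lambda\tilde ED+\lambda^2a$. The variational formula for entropy, (2.1) and concentration give
$$\frac\lambda a\tilde ED\le\frac{\lambda^2}8+\log Ee^{\lambda D/a}\le\frac\lambda aED+\lambda^2 .$$
Finally, apply (1.3). □

**2.2. LEMMA.** *Let $P\in\mathscr P_f(S)$. Let $V$ be a function of $(g_x)$ that is Lipschitz with constant $KP\{x\}^{1/2}$ in the variable $g_x$, for each $x$. If $h$ is a measurable function of $(g_x)$ with values in a uniformly bounded class $\mathscr H$, then*
$$E[e^V|Z_P(h)|]\le Ee^V\cdot E\|Z_P\|_{\mathscr H}+K\,E[e^VP|h|].$$

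PROOF. We use Knothe's triangular coupling. Order the support of $P$, and let $(\tilde g_x)$ have density $e^V/Ee^V$ with respect to the standard Gaussian law. The conditional density of $\tilde g_x$ given the earlier coordinates, relative to $N(0,1)$, has a logarithm that is Lipschitz with constant $K_x=KP\{x\}^{1/2}$. So this conditional law lies stochastically between $N(-K_x,1)$ and $N(K_x,1)$. Successive quantile transformations give i.i.d. standard normal variables $g_x$ with $|\tilde g_x-g_x|\le K_x$. The two versions of $Z_P(h)$ then differ by at most $KP|h|$, for all $h$ simultaneously. □

Given $n$, $P$ and $\lambda>0$, we always write
$$\theta=\lambda n^{-1/2},\qquad \Lambda_f=n\log Pe^{\theta(f-Pf)},\qquad u_f=\frac{e^{\theta f}}{Pe^{\theta f}}-1 .$$
The derivative of $\Lambda_f$ in $\lambda$ is denoted by $\Lambda'_f$. The empirical analogue of $W(\lambda G_P,w)$ is
$$W_n^P(w)=E\max_fe^{w_f+\lambda\nu_n^P(f)-\Lambda_f}=E\max_fe^{w_f}\prod_{i\le n}(1+u_f(X_i)).$$
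For small $\theta$ we have $Pu_f=0$, $|u_f|\le C\theta$, and

$$\|u_f-u_g\|_\infty\le C\theta\|f-g\|_\infty,\qquad \|u_f-u_g\|_{L_2(P)}=(1+O(\theta))\,\theta\rho_P(f,g).\tag{2.2}$$

For the last relation, note that $\log(1+u_f)-\log(1+u_g)$ equals $\theta[f-g-P(f-g)]$ plus a constant of size $O(\theta^2\rho_P(f,g))$.

**2.3. PROPOSITION.** *Let $0<\alpha\le\frac14$ and $\alpha<\frac1p-\frac12$. There are $C,\varepsilon>0$, depending only on $A,p,\alpha$, such that for all finite $\mathscr F\in E(A,p)$, all $P,w,n$, and $1\le\lambda\le n^{2/5}$,*

$$|\log W_n^P(w)-\log W(\lambda G_P,w)|\le Cn^{-\varepsilon}(1+\lambda^2n^{-2\alpha}).\tag{2.3}$$

PROOF. In this proof constants may also depend on $\alpha$. For bounded $n$, both logarithms equal $\max_fw_f+O(1)$, so we assume that $n$ is large. An error is called *admissible* if it has a bound like the right side of (2.3). For example, $\lambda n^{1/2-1/p}$ is admissible. Hence so is the loss in Lemma 2.1(d) when $a\le2n^{-1/p}$.

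CLAIM 1. We may assume that $S$ has at most $\ell=n^{16}$ points, all charged by $P$.

PROOF OF CLAIM 1. Let $R$ be the empirical measure of $\ell$ independent observations from $P$. Put $\varphi(x_1,\dots,x_n)=\max_fe^{w_f}\prod_i(1+u_f(x_i))$. Changing one argument multiplies $\varphi$ by a factor between $e^{-1}$ and $e$. Draw $n$ indices from $\{1,\dots,\ell\}$ with replacement, and let $N$ count the draws that repeat an earlier index. Replacing the corresponding observations by fresh ones shows that
$$1-n^2/\ell\le Ee^{-N}\le\frac{E\,R^n\varphi}{P^n\varphi}\le Ee^N\le e^{2n^2/\ell}.$$

Let $\Omega$ be the event that $|(R-P)h|\le n^{-4}$ for all $h$ of the form $f$, $fg$ or $e^{\theta f}$, with $f,g\in\mathscr F$. These functions satisfy an entropy bound of the same order as $\mathscr F$. So (1.3) and bounded differences give $\Pr(\Omega^c)\le\exp(-cn^8)$. Since $R^n\varphi\le e^nP^n\varphi$, the conditional mean of $R^n\varphi/P^n\varphi$ given $\Omega$ is $1+O(1/n)$. On $\Omega$ we also have $W_n^R(w)=(1+O(1/n))R^n\varphi$. Consequently one outcome in $\Omega$ satisfies $\log W_n^R(w)\ge\log W_n^P(w)-C/n$, and another satisfies $\log W_n^R(w)\le\log W_n^P(w)+C/n$.

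It remains to compare $W(\lambda G_R,w)$ with $W(\lambda G_P,w)$ on $\Omega$. Apply Lemma 2.1(d) to both, with a partition into at most $e^{An}$ sets of $e_{(P+R)/2}$-diameter at most $n^{-1/p}$. Then apply Lemma 2.1(a) with $q=n^2$, using $\lambda^2|\rho_R^2-\rho_P^2|\le Cn^{-3}$. The two logarithms differ by an admissible amount, and the claim follows.

We next construct a smooth substitute for the maximum. A set $D\subset S$ is *$a$-shattered* if there is a function $h$ such that, for every $D'\subset D$, some $f\in\mathscr F$ satisfies $f\ge h+a$ on $D'$ and $f\le h-a$ on $D\setminus D'$. In that case $\mathscr F$ contains $\exp(c\,\#D)$ functions that are $ca$-separated in $L_2$ of the uniform law on $D$. Hence $\#D\le Ca^{-p}$. The covering lemma of Alon, Ben-David, Cesa-Bianchi and Haussler [3] states, with absolute constants, that a $[0,1]$-valued class on $\ell$ points whose $ca$-shattered sets have at most $v$ points satisfies $\log N(a,\mathscr F,\|\cdot\|_\infty)\le C(v+1)\log^2(2\ell/a)$. Therefore

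$$\log N(a,\mathscr F,\|\cdot\|_\infty)\le Ca^{-p}\log^2n,\qquad n^{-1}\le a\le1.\tag{2.4}$$

Let $\delta=(1-\gamma)/40$ and $k_0=1$, and let $n^\delta=k_1<\dots<k_J=n$ be a geometric progression. Put
$$a_j=k_j^{-1/p},\qquad \eta=\max_{1\le j\le J}n^{-1/4}k_j^{3/4-1/p}.$$
Then $\eta=n^{-\alpha'}$ with $\alpha'$ independent of $J$. If $p<4/3$, then $\alpha'>1/4$; otherwise $\alpha'=1/p-1/2$. In both cases $\alpha'>\alpha$. Fix $J\ge3$ with $2/J<\alpha'-\alpha$, so that $\lambda\eta n^{2/J}$ is admissible. Note that $J$ does not depend on $n$.

By (2.4) there are successively finer partitions $\mathscr B_0=\{\mathscr F\},\mathscr B_1,\dots,\mathscr B_J$ such that the cells of $\mathscr B_j$ have sup norm diameter at most $a_j$ and $\log\#\mathscr B_j\le Ck_j\log^2n$. Keep one function of largest weight from each cell of $\mathscr B_J$. This changes $\log W_n^P(w)$ by at most $2n\theta a_J=2\lambda n^{1/2-1/p}$. The Gaussian side also changes by an admissible amount. So we assume that the cells of $\mathscr B_J$ are singletons.

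Set
$$q_0=n^{3\delta},\qquad q_j=q_0+\frac{(k_j/n)^{1/4}}{\theta a_j},\quad 1\le j<J .$$
These numbers increase with $j$. Also $q_0\theta\le n^{-1/40}$ and $q_j\theta a_j\le2$.

Below, cells are labelled by their level, and $B'$ runs over the cells of $\mathscr B_{j+1}$ contained in a given $B\in\mathscr B_j$. Operations on vectors are coordinatewise. For $L\in(0,\infty)^{\mathscr F}$, let $\Phi_{\{f\}}(L)=L_f$ at level $J$, and define
$$\Phi_B(L)=\Big(\sum_{B'}\Phi_{B'}(L)^{q_j}\Big)^{1/q_j},\qquad B\in\mathscr B_j,\quad j<J .$$
Write $\Phi$ for the function at level 0. Then

$$0\le\log\frac{\Phi(L)}{\max_fL_f}\le\sum_{j<J}\frac{\log\#\mathscr B_{j+1}}{q_j}\le Cn^{-\delta}+C\lambda\eta n^{2/J},\tag{2.5}$$

which is admissible.

Let $\mu=\mu_L$ be the probability on $\mathscr F$ with $\mu(B'\mid B)=(\Phi_{B'}/\Phi_B)^{q_j}$. Each $\Phi_B$ is increasing and homogeneous of degree one. This gives the following stability property.

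(S) If $h$ oscillates by at most $\omega_j$ on each cell of $\mathscr B_j$, then replacing $L$ by $Le^h$ changes $\log\mu(B'\mid B)$, $B\in\mathscr B_j$, by at most $q_j\omega_j$. It changes $\log\Phi$ by at most $\|h\|_\infty$.

For $h,h'\in\mathbb R^{\mathscr F}$, let $m_B(h)$ be the mean of $h$ under $\mu(\cdot\mid B)$, and put
$$D_j(h,h')=\sum_{B\in\mathscr B_j}\sum_{B'}\mu(B')\big(m_{B'}(h)-m_B(h)\big)\big(m_{B'}(h')-m_B(h')\big),$$
$$V_j(h,h')=\sum_{i\ge j}D_i(h,h')=\frac12\sum_{B\in\mathscr B_j}\sum_{f,g\in B}\frac{\mu(f)\mu(g)}{\mu(B)}(h_f-h_g)(h'_f-h'_g).$$
Differentiating the recursion shows that $h\mapsto\log\Phi_B(Le^h)$ has differential $m_B$ at 0. Differentiating again shows that the Hessian of $h\mapsto\log\Phi(Le^h)$ at 0 is

$$\mathscr D_L=\sum_jq_jD_j=q_0V_0+\sum_{j\ge1}(q_j-q_{j-1})V_j.\tag{2.6}$$

It follows that
$$\mathscr E_L(h):=\frac{d^2}{ds^2}\Phi(L(1+sh))\Big|_{s=0}=\Phi(L)(\mathscr D_L-V_0)(h,h)=\mathscr E^0_L(h)+\mathscr E^1_L(h),$$
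where
$$\mathscr E^0_L(h)=\Phi(L)(q_0-1)V_0(h,h),\qquad \mathscr E^1_L(h)=\Phi(L)\sum_{j\ge1}(q_j-q_0)D_j(h,h).$$
By (2.6), both $\mathscr D_L(h,h)$ and $\mathscr E_L(h)$ are combinations of the squares $(h_f-h_g)^2$ with nonnegative coefficients. We write $u(x)$ for the vector $(u_f(x))_{f\in\mathscr F}$.

CLAIM 2. Let $\psi_{L,s}(x)=\mathscr E^1_{Le^{su(x)}}(u(x))/\Phi(L)$. Then
$$E\sup_{L,\ 0\le s\le1}|Z_P(\psi_{L,s})|\le C\theta\eta .$$

PROOF OF CLAIM 2. Call a family $\mathscr H$ of functions on $S$ *$j$-bounded* if it is uniformly bounded by $C$ and $E\|Z_P\|_{\mathscr H}\le Ck_j^{1/2}$. This property is preserved by sums and convex hulls. By the Sudakov–Fernique inequality, it is preserved by composition with a bounded Lipschitz function. By polarization, it is preserved by products. An $i$-bounded family is $j$-bounded for $j\ge i$. We shall use a bounded number of these operations.

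By (1.3) and (2.2), the family $\{u_f\}$ is 0-bounded. For the same reason, the functions $(u_f-u_g)/(\theta a_j)$, with $f,g$ in a common cell of $\mathscr B_j$, form a $j$-bounded family.

Put $\Delta_B(x)=\log[\Phi_B(Le^{su(x)})/\Phi_B(L)]$, and let $\bar m_B(x)$ be the mean of $u(x)$ under $\mu_{Le^{su(x)}}(\cdot\mid B)$. We show by downward induction on $j$ that

$$\frac{\Delta_B-su_f}{\theta a_j}\quad\text{and}\quad\frac{\bar m_B-u_f}{\theta a_j}\tag{2.7}$$

form $j$-bounded families as $L$, $s$, $B\in\mathscr B_j$ and $f\in B$ vary. For $j=J$ they vanish.

Assume the statement for $j+1$. Since $a_{j+1}k_{j+1}^{1/2}\le a_jk_j^{1/2}$, inserting $u_g$ for some $g\in B'$ shows that the functions
$$Y_{B'}=\frac{\Delta_{B'}-su_f}{\theta a_j}\quad\text{and}\quad\frac{\bar m_{B'}-u_f}{\theta a_j},\qquad f\in B,$$
form $j$-bounded families. Let $\phi(z)=(e^{\varkappa z}-1)/\varkappa$, where $\varkappa=q_j\theta a_j\in(0,2]$. On bounded intervals $\phi$ is bi-Lipschitz, uniformly in $\varkappa$. The first function in (2.7) equals
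$$\phi^{-1}\Big(\sum_{B'}\mu_L(B'\mid B)\,\phi(Y_{B'})\Big).$$
The weights here do not depend on $x$, so the first family is $j$-bounded. Hence so is the family of the functions $R_{B'}=\exp(q_j(\Delta_{B'}-\Delta_B))$. The identity
$$\bar m_B-u_f=\sum_{B'}\mu_L(B'\mid B)\,R_{B'}\,(\bar m_{B'}-u_f)$$
completes the induction.

Now consider the $j$th term of $\psi_{L,s}$. It is $(q_j-q_0)(\theta a_j)^2$ times a convex combination, with weights $\mu_L(B_{j+1})$, of the functions
$$e^{\Delta_{B_0}}R_{B_1}\cdots R_{B_{j+1}}\Big(\frac{\bar m_{B_{j+1}}-\bar m_{B_j}}{\theta a_j}\Big)^2,\qquad B_0\supset\dots\supset B_{j+1},\quad B_i\in\mathscr B_i .$$
These functions form a $j$-bounded family. Since $(q_j-q_0)(\theta a_j)^2k_j^{1/2}\le\theta\eta$, the claim follows.

For $r,b\ge0$, let $\Pi$ be a Poisson process of intensity $rP$, independent of $Z_P$, with points counted according to multiplicity. Define
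$$L_f=e^{w_f}\prod_{x\in\Pi}(1+u_f(x))\cdot\exp\big(b^{1/2}Z_P(u_f)-\tfrac12bPu_f^2\big),\qquad I(r,b)=E\Phi(L).$$

CLAIM 3. There is a constant $C_1\ge1$ such that, with $\kappa=C_1q_0\theta$ and $r\le2n$,

$$e^{-C\lambda\eta}I(0,(1-\kappa)r)\le I(r,0)\le e^{C\lambda\eta}I(0,(1+\kappa)r).\tag{2.8}$$

PROOF OF CLAIM 3. All integrands below are smooth functions of $L$ with at most linear growth, so the differentiations are justified. For $r,b>0$ let
$$U_i(s)=E\int\mathscr E^i_{Le^{su(x)}}(u(x))\,dP(x),\qquad U=U_0+U_1 .$$
Gaussian integration by parts gives $\partial_bI=U(0)/2$. Since $Pu_f=0$, Taylor's formula gives
$$\partial_rI=E\int[\Phi(L(1+u))-\Phi(L)]\,dP=\int_0^1(1-s)\,E\int\mathscr E_{L(1+su)}\Big(\frac u{1+su}\Big)dP\,ds .$$
Differences of coordinates of $u/(1+su)$ are $1+O(\theta)$ times those of $u$. The vector $\log(1+su)-su$ is $O(\theta^2)$, and it oscillates by at most $C\theta^2a_j$ on cells of $\mathscr B_j$. So (S) and the nonnegativity of the coefficients of $\mathscr E$ yield

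$$\partial_rI=(1+O(\theta))\int_0^1(1-s)U(s)\,ds.\tag{2.9}$$

We now show that $U$ is almost constant. The derivative at $s=0$ of the variance of $h$ under $\mu_{Le^{sh}}$ is $\mathscr D_L(h,h^2)-2\mu(h)\mathscr D_L(h,h)$. By (2.6) its absolute value is at most $4\|h\|_\infty\mathscr D_L(h,h)$. Moreover, $\Phi(L)\mathscr D_L(h,h)\le2\mathscr E_L(h)$ because $q_0\ge2$. Hence
$$|U_0'|\le Cq_0\theta\,U .$$

On functions of $Le^{su(x)}$, the operator $d/ds$ acts as $(bP\{x\})^{-1/2}\partial/\partial g_x$. Integrating by parts in each $g_x$, we obtain
$$U_1'(s)=b^{-1/2}E[\Phi(L)Z_P(\psi_{L,s})].$$
Apply Lemma 2.2 conditionally on $\Pi$, with $V=\log\Phi(L)$ and $K=C\theta b^{1/2}$. Since $\psi_{L,s}\ge0$, Claim 2 gives
$$|U_1'|\le Cb^{-1/2}\theta\eta\,I+C\theta\,U_1 .$$

Gronwall's lemma and (2.9) now give, for a suitable $C_1$,
$$|\partial_rI-\partial_bI|\le\kappa\,\partial_bI+Cb^{-1/2}\theta\eta\,I .$$
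Here $\kappa\le1/2$ for large $n$. Integrating the derivative of $\log I$ along the two segments $z\mapsto(r-z,(1\pm\kappa)z)$, $0\le z\le r$, proves (2.8).

To finish, let $M_k=E\max_fe^{w_f}\prod_{i\le k}(1+u_f(X_i))$, so that $M_n=W_n^P(w)$. The products are martingales, and therefore $M_k\le M_{k+1}\le e^\theta M_k$. Let $N_\pm$ be Poisson with mean $(1\pm\kappa)n$. Chebyshev's inequality gives
$$EM_{N_+}\ge\big(1-2/(n\kappa^2)\big)M_n .$$
Since $\theta\le\kappa$, we also have
$$EM_{N_-}\le\big(1+Ee^{\kappa(N_--n)}\big)M_n\le\big(1+e^{-n\kappa^2/2}\big)M_n .$$
Note that $n\kappa^2\ge n^{6\delta}$. By (2.5) and (2.8), $\log W_n^P(w)$ therefore lies, up to admissible errors, between the two numbers
$$\log W\big((1\pm\kappa)n^{1/2}(Z_P(u_f))_f,\,w\big).$$
By (2.2) and Lemma 2.1(a), (c), each of them differs from $\log W(\lambda G_P,w)$ by at most
$$C\kappa\lambda^\gamma\le Cn^{3\delta-(1-\gamma)/4}(\lambda n^{-1/4})^{1+\gamma},$$
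which is admissible. □

Chernoff's inequality loses a factor of order $t$. The next result recovers this factor exactly.

**2.4. PROPOSITION.** *Consider a sequence of choices of $S$, a finite $\mathscr F\in E(A,p)$, $P$, $n$, $\lambda$ and $t$, with $A$ and $p$ fixed. Assume that*

(i) *$\lambda\to\infty$, $\theta\to0$ and $\liminf t/\lambda>0$;*

(ii) $\log W_n^P(0)=O(\lambda^\gamma)$;

(iii) *$\Lambda_f'-t\to0$ uniformly over the $f$ with $\Lambda_f\ge\max_g\Lambda_g-\lambda^\beta$.*

*Then $H=\max_f\nu_n^P(f)$ satisfies*

$$\Pr\{H>t\}\sim(2\pi\lambda t)^{-1/2}e^{-\lambda t}Ee^{\lambda H}.\tag{2.10}$$

PROOF. Constants here may depend on the sequence. The functions not covered by (iii) contribute at most $e^{-\lambda^\beta}W_n^P(0)Ee^{\lambda H}=o(\lambda^{-1})Ee^{\lambda H}$ to the Laplace transform. By Chernoff's inequality they are also negligible on the left of (2.10), and we discard them. Put $\sigma^2=t/\lambda$. Since $\Lambda_f'/\lambda=\sigma_P^2(f)+O(\theta)$, we now have $\sigma_P^2(f)=\sigma^2+o(1)$ uniformly in $f$.

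Let $K=\log Ee^{\lambda H}$, let $\tilde E$ be expectation under the density $e^{\lambda H-K}$, and let $f^*$ attain the maximum $H$. Let $H_i(x)$ be the value of $H$ when $X_i$ is replaced by $x$. Then $|H_i-H|\le n^{-1/2}$, and
$$n^{1/2}(H_i(x)-H)=f^*(x)-f^*(X_i)+r_i(x),\qquad0\le r_i\le2 .$$
Write $P^{[h]}=e^{\theta h}P/Pe^{\theta h}$. Under the new measure, the conditional law of $X_i$ given the other variables is $\Pi_i=P^{[f^*+r_i]}$.

Let $\operatorname{Ent}$ denote relative entropy with respect to $P$. For $0\le r\le2$ and $0\le s\le1$, the covariance of $f+sr$ and $r$ under $P^{[f+sr]}$ is $O(Pr)$. Hence

$$\frac d{ds}P^{[f+sr]}(f+sr)=(1+O(\theta))Pr,\qquad\frac d{ds}\operatorname{Ent}P^{[f+sr]}=O(\theta^2)Pr.\tag{2.11}$$

Put $R=n^{-1/2}\sum_iPr_i\ge0$. The first relation in (2.11) gives

$$\sum_i\Pi_i(H_i-H)=\Lambda'_{f^*}-H+(1+O(\theta))R.\tag{2.12}$$

The left side has $\tilde E$-mean zero, so $\tilde E(H-\Lambda'_{f^*})=(1+O(\theta))\tilde ER$. Subadditivity of entropy and the second relation in (2.11) give
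$$\lambda\tilde EH-K\le\sum_i\tilde E\operatorname{Ent}\Pi_i\le\tilde E(\lambda\Lambda'_{f^*}-\Lambda_{f^*})+C\theta\lambda\tilde ER .$$
By Jensen's inequality, $K-\tilde E\Lambda_{f^*}\le\log W_n^P(0)$. Together with (ii), these relations show that

$$\tilde ER=O(\lambda^{\gamma-1})\to0.\tag{2.13}$$

Next, with $D=\sup_f(|(P_n-P)f|+|(P_n-P)f^2|)$, we have
$$v:=\tfrac12\sum_i\Pi_i(H_i-H)^2=\sigma_P^2(f^*)+O(\theta+n^{-1/2}R+D).$$
By (1.3) and bounded differences, $\Pr\{D>\theta^{1/2}\}\le e^{-c\lambda^2/\theta}$ and $Ee^{2\lambda H}\le e^{C\lambda^2}$. Since $K\ge0$, the Cauchy–Schwarz inequality shows that $\{D>\theta^{1/2}\}$ eventually has probability at most $e^{-\lambda^2}$ under the new measure. Therefore

$$|v-\sigma^2|\le o(1)+v',\qquad v'\ge0,\quad\lambda\tilde Ev'\to0,\tag{2.14}$$

with a nonrandom $o(1)$. Moreover, $Y=H-t$ satisfies $\tilde E|Y|\le n^{1/2}\tilde ED+t=o(n^{1/2})$.

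We now apply Stein's method at the scale $1/\lambda$. Let $k_0=1/\cosh$, and let $k$ be a fixed $C^1$ function with $|k|+|k'|\le Ck_0$. Put $h(z)=\lambda k(\lambda z)$ and $h_0(z)=\lambda k_0(\lambda z)$. The mean of $h$ under $N(0,\sigma^2)$ is
$$\bar h=(2\pi\sigma^2)^{-1/2}\int k+o(1).$$
The equation $\sigma^2\chi'(z)-z\chi(z)=h(z)-\bar h$ has the solution
$$\chi(z)=\sigma^{-2}e^{z^2/2\sigma^2}\int_{-\infty}^z(h(s)-\bar h)e^{-s^2/2\sigma^2}ds .$$
For $z>0$ the integral can be replaced by $-\int_z^\infty$. This gives the first of the following bounds, and the equation gives the other two:
$$|\chi(z)|\le\frac C{1+|z|},\qquad|\chi'|\le C(1+h_0),\qquad|\chi''(z)|\le C(1+|z|+\lambda h_0(z)).$$

If $\mathscr X$ is a primitive of $\chi$, then $\sum_i\tilde E\,\Pi_i[\mathscr X(H_i-t)-\mathscr X(Y)]=0$. Expand by Taylor's formula. Since $h_0$ changes by a bounded factor over a distance $n^{-1/2}$, the third order remainder is
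$$O\big(n^{-1/2}(1+\tilde E|Y|)+\theta\tilde Eh_0(Y)\big).$$
Using (iii), (2.12)–(2.14) and $h_0\le\lambda$ in the first two terms, we get
$$\tilde Eh(Y)-\bar h=\tilde E[\sigma^2\chi'(Y)-Y\chi(Y)]=o(1)\big(1+\tilde Eh_0(Y)\big).$$
The choice $k=k_0$ shows that $\tilde Eh_0(Y)=O(1)$. Hence $\tilde Eh(Y)-\bar h\to0$ for every $k$ as above.

The function $e^{-z}I(z>0)$ lies between two such functions $k$ whose integrals are arbitrarily close to 1. Since $\Pr\{H>t\}=e^{K-\lambda t}\tilde E[e^{-\lambda Y};Y>0]$, (2.10) follows. □

**2.5. COROLLARY.** *Relation (2.10) holds for $H=\max_fG_P(f)$ along any sequence with $\mathscr F\in E(A,p)$ finite, $\lambda\to\infty$, $\liminf t/\lambda>0$ and $t-\lambda\max_f\sigma_P^2(f)\to0$.*

PROOF. Fix one term of the sequence and let $n\to\infty$. Then $\Lambda_f\to\lambda^2\sigma_P^2(f)/2$ and $\Lambda_f'\to\lambda\sigma_P^2(f)$. The tail at $t>0$, the Laplace transform and $W_n^P(0)$ converge to their Gaussian values. Choose $n$ large enough for each term, and apply Proposition 2.4 and Lemma 2.1(b). □

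To state the main theorem, put
$$\tau(t)=\frac{e^{-2t^2}}{2t\sqrt{2\pi}},\qquad M_{\mathscr F}(\lambda)=e^{-\lambda^2/8}\sup_{Q\in\mathscr P_f(S)}E\exp\Big(\lambda\sup_{f\in\mathscr F}G_Q(f)\Big).$$

**2.6. THEOREM.** *Let $\mathscr F\in E(A,p)$ be countable and normalized, with $p<4/3$.*

(a) *There is $C=C(A,p)$ such that, for all $t\ge0$,*
$$\Gamma_{\mathscr F}(t)\le T_{\mathscr F}(t)\le C\,\Gamma_{\mathscr F}(t),\qquad\Gamma^+_{\mathscr F}(t)\le T^+_{\mathscr F}(t)\le C\,\Gamma^+_{\mathscr F}(t).$$

(b) *$\Gamma^+_{\mathscr F}(t)\sim M_{\mathscr F}(4t)\,\tau(t)$ as $t\to\infty$.*

(c) *If $\mathscr F$ is anchored, then as $t\to\infty$,*
$$T^+_{\mathscr F}(t)\sim\Gamma^+_{\mathscr F}(t),\qquad T_{\mathscr F}(t)\sim\Gamma_{\mathscr F}(t)\sim2\,\Gamma^+_{\mathscr F}(t).$$

PROOF. Let $\lambda=4t\to\infty$. All $o(\cdot)$ terms below are uniform in $n$, in the underlying law, and in the class for given $A$ and $p$. This uniformity is available because Proposition 2.4 and Corollary 2.5 hold along arbitrary sequences.

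All the quantities in the theorem are suprema over finite subclasses $\mathscr G\subset\mathscr F$. For finite $\mathscr G$, the law of large numbers shows that allowing all $Q\in\mathscr P(S)$ does not increase $M_{\mathscr G}$. Two-point laws show that $M_{\mathscr F}\ge1$ and $\Gamma^+_{\mathscr F}(t)\ge\Pr\{N(0,1)>2t\}$.

CLAIM 1. We have

$$\tau(t)^{-1}\Pr\Big\{\max_{\mathscr G}G_Q>t\Big\}=(1+o(1))\,e^{-\lambda^2/8}E\exp\Big(\lambda\max_{\mathscr G}G_Q\Big)+o(1).\tag{2.15}$$

In particular, (b) holds.

PROOF OF CLAIM 1. Let $\sigma^2=\max_{\mathscr G}\sigma_Q^2(f)\le1/4$. If $\lambda^2(1/4-\sigma^2)\le\lambda^\beta$, apply Corollary 2.5. Otherwise both sides are $o(1)$, by Lemma 2.1(b) and Chernoff's inequality.

Now fix $n$ and $P$, and put
$$m_f=Pf-\tfrac12,\qquad v_f=P(f(1-f)),\qquad d_f=m_f^2+v_f=\tfrac14-\sigma_P^2(f),\qquad y=\lambda\theta .$$

CLAIM 2. There is an absolute constant $\theta_0>0$ such that, for $\theta\le\theta_0$ and every measurable $f$ with values in $[0,1]$,

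$$\frac{\Lambda_f}{\lambda^2}=\frac18-\frac12\Big(m_f+\frac\theta{12}\Big)^2-\frac{v_f}2-\frac{\theta^2}{576}+O\big(\theta(d_f+\theta^2)\big),\tag{2.16}$$

$$\frac{\Lambda_f}{\lambda^2}\le\frac18-c(d_f+\theta^2),\qquad\frac{\Lambda_f'}\lambda=\frac14+O(d_f+\theta^2).\tag{2.17}$$

PROOF OF CLAIM 2. The first four moments of $f-\frac12$ are $m_f$, $\frac14-v_f$, $\frac14m_f+O(v_f)$ and $\frac1{16}+O(v_f)$. So the cumulants of $f$ of orders 2, 3 and 4 are
$$\tfrac14-d_f,\qquad-\tfrac12m_f+O(d_f),\qquad-\tfrac18+O(d_f).$$
Taylor's formula gives (2.16) and the estimate of $\Lambda'_f$. The quadratic form $\frac12(m+\theta/12)^2+\theta^2/576$ is positive definite, which gives the remaining inequality.

CLAIM 3. Let $\mathscr G_0=\{f\in\mathscr G:\lambda^2(d_f+\theta^2)\le\lambda^\beta\}$. Let $W_0$ be the value of $W(\lambda G_P,(\Lambda_f))$ over $\mathscr G_0$, with $W_0=0$ if $\mathscr G_0$ is empty. Then

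$$\tau(t)^{-1}\Pr\Big\{\max_{\mathscr G}\nu_n^P>t\Big\}\le o(1)+e^{o(1+y)}e^{-\lambda^2/8}W_0.\tag{2.18}$$

PROOF OF CLAIM 3. Suppose first that $\lambda>n^{2/5}$. We may assume $\theta\le4$, since otherwise the probability vanishes. A centered variable $\xi$ with range in an interval of length 1 satisfies
$$\log Ee^{\theta\xi}\le\theta^2/8-c\theta^4,\qquad0\le\theta\le4 .$$
For $\theta\le\theta_0$ this follows from (2.17). It extends to $\theta\le4$ because $\theta^2/8-\log Ee^{\theta\xi}$ is nondecreasing. Apply it conditionally to the martingale differences of $n^{1/2}\max_{\mathscr G}\nu_n^P$. With (1.3), this bounds the probability by $\exp(-2t^2+C\lambda-c\lambda^4/n)$. Since $\lambda^4/n>\lambda^{3/2}$, the bound is $o(\tau(t))$.

Now let $\lambda\le n^{2/5}$. Because $p<4/3$, Proposition 2.3 applies with $\alpha=1/4$, and its error is $o(1+y)$. In particular, $\log W_n^P(0)\le C\lambda^\gamma+Cy$. By (2.17) and Chernoff's inequality, $\mathscr G\setminus\mathscr G_0$ contributes at most
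$$\exp\big(-2t^2-c\max(\lambda^\beta,y^2)+C\lambda^\gamma+Cy\big)=o(\tau(t)).$$
If $\mathscr G_0$ is not empty, then $y\le\lambda^{\beta/2}\le\lambda^\gamma$, and $\Lambda'_f-t=O(\lambda^{\beta-1})$ on $\mathscr G_0$. So Proposition 2.4 applies to $\mathscr G_0$. The Laplace transform that appears there is $W_n^P((\Lambda_f))$. One more application of Proposition 2.3 gives (2.18).

CLAIM 4. We have

$$e^{-\lambda^2/8}W_0\le C_2\,e^{o(y)-cy^2}M_{\mathscr F}(\lambda),\tag{2.19}$$

where $C_2=C_2(A,p)$ in general and $C_2=1$ if $\mathscr F$ is anchored.

PROOF OF CLAIM 4. If $Q\ge(1-\varepsilon)P$ with $\varepsilon\le1/2$, then $\rho_Q^2\ge(1-\varepsilon)\rho_P^2$. So Lemma 2.1(a), (c) give, on any subclass of $\mathscr G$,

$$W(\lambda G_P,w)\le e^{C\varepsilon\lambda^\gamma}W(\lambda G_Q,w).\tag{2.20}$$

For $w_f=\lambda^2\sigma_Q^2(f)/2$, the last factor is $E\exp(\lambda\max G_Q)\le e^{\lambda^2/8}M_{\mathscr F}(\lambda)$. Note also that $\theta\lambda^\gamma\le\theta\lambda^\beta=o(y)$. Thus on $\mathscr G_0$ the remainder in (2.16) contributes $o(y)$ to $\Lambda_f$.

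Suppose that $\mathscr F$ is anchored, and take
$$Q=(1-\theta/6)P+(\theta/6)\delta_{s_1}.$$
Passing from $P$ to $Q$ replaces $m_f$ by $m_f+\theta/12-\theta m_f/6$ and $v_f$ by $(1-\theta/6)v_f$. By (2.16),
$$\Lambda_f=\tfrac12\lambda^2\sigma_Q^2(f)-y^2/576+o(y),\qquad f\in\mathscr G_0 .$$
Now (2.20) gives (2.19) with $C_2=1$.

In the general case, fix an integer $k\ge0$ and consider the $f\in\mathscr G_0$ with $k\le\lambda|m_f|<k+1$. By (2.16) they satisfy

$$\Lambda_f\le\lambda^2/8-\lambda^2v_f/2-c(k^2+y^2)+o(y).\tag{2.21}$$

Split them into at most $2\exp(A(k+1)^p)$ sets, each of $e_P$-diameter at most $1/(k+1)$ and with $m_f$ of constant sign. Choose $g$ in one of these sets, and put
$$Q=(1+s(g-Pg))P,\qquad s=-m_g/\sigma_P^2(g).$$
Then $s=o(1)$, so $Q$ is a probability measure. Also $|s|\le C(k+1)/\lambda$. For every $f$ in the same set,
$$Qf-\tfrac12=m_f-m_g+s\operatorname{Cov}_P(f-g,g)=O(1/\lambda),\qquad Q(f(1-f))\le(1+|s|)v_f .$$
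Since $\lambda^2v_f\le\lambda$, it follows that
$$\tfrac12\lambda^2\sigma_Q^2(f)\ge\lambda^2/8-\lambda^2v_f/2-C(k+1).$$
By (2.20) with $\varepsilon=|s|$, and (2.21), this set contributes to $e^{-\lambda^2/8}W_0$ at most
$$\exp\big(C(k+1)-c(k^2+y^2)+o(y)\big)M_{\mathscr F}(\lambda).$$
The series $\sum_k\exp(A(k+1)^p+C(k+1)-ck^2)$ converges, and (2.19) follows.

The supremum over $y\ge0$ of $o(1+y)-cy^2$ is $o(1)$. So Claims 1, 3 and 4 give
$$T^+_{\mathscr F}(t)\le(C_2+o(1))\,\Gamma^+_{\mathscr F}(t).$$
For bounded $t$ we use $\Gamma^+_{\mathscr F}(t)\ge\Pr\{N(0,1)>2t\}$. This proves the one-sided parts of (a) and (c). The two-sided part of (a) follows by considering $\mathscr F\cup(1-\mathscr F)\in E(A+1,p)$.

If $\mathscr F$ is anchored, then so is $1-\mathscr F$, and $\Gamma^+_{1-\mathscr F}=\Gamma^+_{\mathscr F}$ by symmetry. Hence
$$\Gamma_{\mathscr F}\le T_{\mathscr F}\le T^+_{\mathscr F}+T^+_{1-\mathscr F}\le(2+o(1))\Gamma^+_{\mathscr F}.$$
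The next claim therefore completes the proof.

CLAIM 5. If $\mathscr F$ is anchored, then $\Gamma_{\mathscr F}(t)\ge(2-o(1))\Gamma^+_{\mathscr F}(t)$.

PROOF OF CLAIM 5. Choose $\mathscr G$ and $P\in\mathscr P_f(S)$ that attain $M_{\mathscr F}(\lambda)$ up to a factor $1-o(1)$. With $\varepsilon=\lambda^{-\beta}$, let
$$Q=(1-\varepsilon)P+\tfrac12\varepsilon(\delta_{s_0}+\delta_{s_1}).$$
Then $\sigma_Q(f)\ge\sigma_P(f)$ on $\mathscr G$. By (2.20), $Q$ also attains $M_{\mathscr F}(\lambda)$ up to a factor $1-o(1)$. By (2.15) and symmetry, each of the events $\{\max_{\mathscr G}G_Q>t\}$ and $\{\min_{\mathscr G}G_Q<-t\}$ has probability $(1-o(1))\Gamma^+_{\mathscr F}(t)$.

On their intersection, $\max_{f,g\in\mathscr G}G_Q(f-g)>2t$. Since $Q(f-g)^2\le1-\varepsilon$, Gaussian concentration bounds the probability of this event by
$$\exp\Big(-\frac{(2t-C)^2}{2(1-\varepsilon)}\Big)\le\exp(-2t^2+Ct-ct^{2-\beta})=o(\tau(t)).\qquad\square$$

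For larger samples there is no need to change the law.

**2.7. THEOREM.** *Let $\mathscr F\in E(A,p)$ be countable, with $p<2$. Let $0<\alpha\le\frac16$, $\alpha<\frac1p-\frac12$ and $\sigma_0>0$. If $t_n\to\infty$ and $t_n=o(n^\alpha)$, then*
$$\frac{\Pr\{\|\nu_n^P\|_{\mathscr F}>t_n\}}{\Pr\{\|G_P\|_{\mathscr F}>t_n\}}\to1$$
*uniformly over the laws $P$ with $\sup_f\sigma_P(f)\ge\sigma_0$. The same holds for one-sided suprema. In particular, $\alpha=1/6$ is allowed when $p<3/2$.*

PROOF. It suffices to treat one-sided suprema along an arbitrary sequence of laws. For each $n$, pass to a finite subclass that changes both probabilities by a factor $1+o(1)$ and has $\sigma:=\max_f\sigma_P(f)\ge\sigma_0/2$. Let $\lambda=t_n/\sigma^2$. Since $\lambda^3n^{-1/2}\to0$, we have uniformly in $f$
$$\Lambda_f=\tfrac12\lambda^2\sigma_P^2(f)+o(1),\qquad\Lambda_f'=\lambda\sigma_P^2(f)+o(1).$$
These relations give condition (iii) of Proposition 2.4. Proposition 2.3 and Lemma 2.1(b) give (ii). Proposition 2.3 also shows that the empirical and Gaussian Laplace transforms are asymptotically equal. Now apply Proposition 2.4 and Corollary 2.5. □

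## 3. Some classes of functions and their exponential bounds.

We first show that the exponents $4/3$ and $1/p-1/2$ in Section 2 cannot be increased. The example rests on a numerical fact. A standardized Poisson variable of parameter $1/2$ has mean absolute value $(2/e)^{1/2}$, which exceeds the Gaussian value $(2/\pi)^{1/2}$.

**3.1. PROPOSITION.** *Let $4/3<p<2$. There are a countable anchored class $\mathscr F\in E(A,p)$, for some $A$, integers $n_j\to\infty$, and laws $P_j$ with $\sup_f\sigma_{P_j}(f)=1/2$, with the following property. If $\frac1p-\frac12<\alpha\le\frac14$ and $t_j=(2n_j)^\alpha$, then for large $j$,*

$$\Pr\Big\{\sup_{\mathscr F}\nu_{n_j}^{P_j}>t_j\Big\}\ge\exp\big(cn_j^{\alpha+1/2-1/p}\big)\,\Gamma_{\mathscr F}(t_j).\tag{3.1}$$

*In particular, $\alpha=1/4$ gives $T_{\mathscr F}(t_j)\ge\exp(ct_j^{3-4/p})\,\Gamma_{\mathscr F}(t_j)$.*

PROOF. Let $k_1=4$, $k_{j+1}=2^{k_j}$, $a_j=k_j^{-1/p}$ and $b_j=a_jk_j^{1/2}$. Let $S$ be the disjoint union of $\{s_0,s_1\}$ and of sets $S_j$ with $k_j$ points. Let $B$ consist of $s_1$ and one half of each $S_j$. Put
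$$\mathscr F_j=\{|I_B-a_jI_D|:D\subset S_j\},\qquad\mathscr F=\bigcup_j\mathscr F_j .$$
This class is anchored. The classes $\mathscr F_j$ with $a_j\le\varepsilon$ together have sup norm diameter at most $\varepsilon$. The others contain at most $2^{1+\varepsilon^{-p}}$ functions. Hence $\mathscr F\in E(A,p)$. For a finite signed measure $\nu$,

$$\max_{f\in\mathscr F_j}\nu(f)=\nu\big(|I_B-\tfrac12a_jI_{S_j}|\big)+\tfrac12a_j\sum_{x\in S_j}|\nu\{x\}|.\tag{3.2}$$

By (3.2) and the Cauchy–Schwarz inequality, $E\max_{\mathscr F_j}G_Q\le(2\pi)^{-1/2}b_j$ for every $Q\in\mathscr P_f(S)$. Every $\mathscr F_i$ contains $I_B$. So, for large $j$, the expected supremum of $G_Q$ over $\bigcup_{i\ge j}\mathscr F_i$ is at most $(2\pi)^{-1/2}\sum_{i\ge j}b_i\le0.40\,b_j$. There are at most $2k_j$ other functions. Gaussian concentration gives

$$\Gamma_{\mathscr F}(t_j)\le Ck_j\exp(-2t_j^2+1.60\,t_jb_j).\tag{3.3}$$

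Now let $P_j$ be uniform on $S_j$ and let $n=n_j=k_j/2$. Let $N$ be the number of observations in $B$, and $N_0$ the number of points of $S_j$ that are not observed. By (3.2),
$$\max_{\mathscr F_j}\nu_n^{P_j}=(1-a_j)\frac{N-n/2}{n^{1/2}}+\frac{a_jN_0}{2n^{1/2}} .$$
Let $l$ be the least integer value of $N$ for which the first term is at least $t_j-0.42\,b_j$. Given $N=l$, the mean of $N_0$ is $(e^{-1/2}+o(1))k_j$. By bounded differences, the second term is then $((2e)^{-1/2}+o(1))b_j$ with conditional probability tending to 1. Since $(2e)^{-1/2}>0.42$, the probability in (3.1) is eventually at least $\frac12\Pr\{N=l\}$. As $t_j^4=O(n)$ and $a_jt_j^2\le1$, Stirling's formula gives
$$\Pr\{N=l\}\ge cn^{-1/2}\exp(-2t_j^2+1.68\,t_jb_j).$$
Compare this with (3.3), noting that $t_jb_j=k_j^{\alpha+1/2-1/p}$ is a positive power of $k_j$. □

This class is uniform Donsker by Proposition 3.1 of [12]. So the uniform central limit theorem does not imply (1.2). By (3.1), Theorem 2.7 also fails for $\alpha>1/p-1/2$, so that $3/2$ is the threshold for the range $o(n^{1/6})$.

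Theorem 2.6 makes Gaussian comparison available for bounds that hold at all sample sizes. We illustrate this with empirical distribution functions. For $d=2$, the extremal Gaussian process used below was identified by Adler and Brown [1].

**3.2. PROPOSITION.** *Let $\mathscr F_d$ consist of the indicators of the quadrants $(-\infty,x]$, $x\in\mathbb R^d$. For fixed $d$, as $t\to\infty$,*
$$T_{\mathscr F_d}(t)\le(2+o(1))\frac{(4t^2)^{d-1}}{(d-1)!}e^{-2t^2}.$$
*For $d=2$ this is sharp: $T_{\mathscr F_2}(t)\sim8t^2e^{-2t^2}$.*

PROOF. The class is VC and anchored, and rational $x$ suffice in all suprema. By Theorem 2.6,

$$T_{\mathscr F_d}(t)\sim2M_{\mathscr F_d}(4t)\,\tau(t).\tag{3.4}$$

Fix $Q$. Let $C_x^i=\{s:s_j\le x_j\text{ for }j\le i\}$, with $C_x^0=\mathbb R^d$, and put $z_i(x)=Q(C_x^{i-1}\setminus C_x^i)$. If $x_i\le x_i'$, then $C_x^i\setminus C_{x'}^i\subset C_x^{i-1}\setminus C_{x'}^{i-1}$. The identity $Q(C\triangle C')=2Q(C\setminus C')+Q(C')-Q(C)$ then gives
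$$Q(C_x^i\triangle C_{x'}^i)\le Q(C_x^{i-1}\triangle C_{x'}^{i-1})+|z_i(x)-z_i(x')| .$$
By symmetry this holds for all $x,x'$. Hence
$$\rho_Q^2(C_x^d,C_{x'}^d)\le\sum_i|z_i(x)-z_i(x')|,\qquad\sigma_Q^2(C_x^d)=\tfrac14-\Big(\sum_iz_i(x)-\tfrac12\Big)^2 .$$
Let $B_1,\dots,B_d$ be independent Brownian motions. Lemma 2.1(a) yields
$$M_{\mathscr F_d}(\lambda)\le E\sup_{z\in\mathbb R_+^d}\exp\Big(-\frac{\lambda^2}2\Big(\sum_iz_i-\frac12\Big)^2+\sum_i\Big(\lambda B_i(z_i)-\frac{\lambda^2z_i}2\Big)\Big).$$

Girsanov's formula, applied at hitting times, gives
$$E\sup_{u\le U}e^{B_1(u)-u/2}=1+E\sup_{u\le U}(B_1(u)+u/2)\sim U/2,\qquad U\to\infty .$$
Cut $\mathbb R_+^d$ into cubes of side $h=\lambda^{-3/2}$. Since $\lambda^2h\to\infty$, the expected supremum of the random factor over each cube is $(1+o(1))(\lambda^2h/2)^d$. Since $\lambda h\to0$, summing over the cubes gives
$$M_{\mathscr F_d}(\lambda)\le(1+o(1))\Big(\frac{\lambda^2}2\Big)^d\int_{\mathbb R_+^d}e^{-\lambda^2(\sum z_i-1/2)^2/2}dz\sim\Big(\frac{\lambda^2}2\Big)^d\frac{\sqrt{2\pi}}\lambda\,\frac{2^{1-d}}{(d-1)!}.$$
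With (3.4), this proves the upper bound.

For $d=2$, let $P$ be uniform on the segment from $(0,1)$ to $(1,0)$. The quadrants cut out all closed subintervals of this segment. So $\|\nu_n^P\|_{\mathscr F_2}$ converges in law to the range of a Brownian bridge. By Kuiper's formula [15], the range exceeds $t$ with probability
$$2\sum_{k\ge1}(4k^2t^2-1)e^{-2k^2t^2}\sim8t^2e^{-2t^2}.\qquad\square$$
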